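# Preferred superset repairs of data-graphs and the Ershov hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inconsistent data-graph can be repaired by adding nodes and edges. Its repairs can be ranked by weights, or by the multiset extension of a well-founded order on edge labels and data values. We ask how the difficulty of querying the preferred finite repairs depends on that order, for arbitrary Reg-GXPath constraints. The problem is undecidable, and we measure it by many-one reductions. For every computable well-order whose least elements can be listed in increasing order, it is complete for an explicit level of the Ershov hierarchy. The levels that occur are $\Sigma^{-1}_{\omega^\beta}$ for $\beta<\omega\cdot2$, $\Delta^{-1}_{\omega^\omega}$ and $\Delta^{-1}_{\omega^{\omega\cdot2}}$. No computable well-order exceeds the last of these, and computable weights never exceed $\Sigma^{-1}_\omega$. Hence multiset preferences cannot in general be translated into weights. For computable well-founded partial orders the problem is in $\Delta^0_2$, and every $\Delta^0_2$ set reduces to it for some polynomial-time order. All lower bounds hold for fixed star-free constraints and queries.

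## 1 Introduction

Graph databases store information both in their connections and in the values of their nodes. The language Reg-GXPath [11] can inspect both, which makes it suitable for stating integrity constraints over such *data-graphs*. A database that violates its constraints is usually interpreted through its *repairs*, the consistent databases that differ minimally from it [4]. When the violations are due to missing information, the relevant ones are the *superset repairs*.

Abriola, Cifuentes, Pardal and Pin [2] proposed two ways of choosing among repairs. One adds up weights attached to edge labels and data values. The other fixes a well-founded order on these symbols and compares repairs in the multiset ordering of Dershowitz and Manna [8]. For *subset* repairs, the multiset criterion of a total order is easily imitated by weights: give the $i$-th symbol occurring in the database $G$ the weight $(|G|+1)^i$. A superset repair, however, can be arbitrarily large and can use values that occur nowhere in the input. This raises two questions. How much does the shape of the order matter, and can weights still imitate it?

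Earlier work does not distinguish between orders. The existence of a superset repair is undecidable for a fixed set of Reg-GXPath constraints [1], and consistent query answering over superset repairs is undecidable under regular path constraints [5]. For positive node constraints, both preference criteria lead to NP-hard problems [2]. Pardal et al. [12] determine the complexity of query answering over preferred subset repairs, which stays within $\Pi_2^p$. As far as we know, the exact degree of the superset problem has not been studied under either criterion.

We consider the problem of deciding whether some preferred superset repair satisfies a query. Without preferences it is computably enumerable (c.e.). With preferences, a tentative answer can be overturned whenever a better repair is found. The Ershov hierarchy [9] measures such revisions by ordinals. We prove the following.

- For every computable well-order whose least elements can be listed in increasing order, we find the level for which the problem is complete (Theorem 1).
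- Computable weights stay within $\Sigma^{-1}_\omega$ (Theorem 2). Already with one data value and three edge labels, no algorithm translates multiset instances into equivalent weighted instances (Corollary 1).
- The multiset ordering over a well-order of type $\alpha$ has type $\omega^\alpha$, so one might expect the level to grow indefinitely with $\alpha$. In fact, every computable well-order stays within $\Delta^{-1}_{\omega^{\omega\cdot2}}$ (Theorem 3).
- For computable well-founded partial orders, the evident $\Sigma^0_2$ upper bound improves to $\Delta^0_2$. Polynomial-time partial orders reach every $\Delta^0_2$ set (Theorems 4 and 5).

Several of our tools are classical. Ordinal bounds on revisions are standard in inductive inference [3, 10], and questions about optima are known to be related to difference hierarchies over NP [15]. Lemma 3 adapts the proof of Trakhtenbrot's theorem (see [16]), and Lemma 4 is an instance of the usual assignment of ordinals to bad sequences [7, 13].

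Section 2 fixes the definitions. Section 3 contains the results and their proofs, and Section 4 lists some remaining questions.

## 2 Definitions

Fix a finite set $\Sigma_e$ of edge labels and a disjoint decidable set $\Sigma_n$ of data values, both non-empty. The elements of $A=\Sigma_e\sqcup\Sigma_n$ are called *symbols*. A *data-graph* $G=(V,L,D)$ has a set of nodes $V$, edges given by $L:V\times V\to\mathcal P(\Sigma_e)$, and values given by $D:V\to\Sigma_n$. All data-graphs in this paper, including repairs, are finite.

The node and path expressions of Reg-GXPath are

$$\varphi,\psi::=d^=\mid d^{\ne}\mid\neg\varphi\mid\varphi\vee\psi\mid\varphi\wedge\psi\mid\langle\rho\rangle\mid\langle\rho=\rho'\rangle\mid\langle\rho\ne\rho'\rangle,$$

$$\rho,\rho'::=\epsilon\mid\_\mid b\mid b^-\mid[\varphi]\mid\rho\circ\rho'\mid\rho\cup\rho'\mid\rho\cap\rho'\mid\overline\rho\mid\rho^*\mid\rho^{n,m},$$

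where $b\in\Sigma_e$, and $d\in\Sigma_n$ is called a *constant*. Path expressions denote binary relations in the usual way [11]. In particular, $\epsilon$ is the identity, $\_$ is the union of all labels, $[\varphi]$ is the identity on the nodes satisfying $\varphi$, and the bar is complement. The tests $d^=$ and $d^\ne$ compare the value of a node with $d$. A node satisfies $\langle\rho\rangle$ if it has a $\rho$-successor. It satisfies $\langle\rho=\rho'\rangle$ (resp. $\langle\rho\neq\rho'\rangle$) if it has a $\rho$-successor and a $\rho'$-successor with equal (resp. different) values.

**Consistency and repairs.** A data-graph is *consistent* with a finite set $R$ of expressions if the node expressions in $R$ hold at all nodes and the path expressions hold at all pairs. We write $G\subseteq H$ if $H$ contains all nodes and edges of $G$, with the same values. A *repair* of $G$ is a $\subseteq$-minimal consistent superset of $G$. Being a repair is decidable, so the repairs of $G$ can be enumerated.

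**Preferences.** Let $M_H(s)$ be the number of edges of $H$ with label $s$, or of nodes with value $s$. We use the two criteria of [2].

**Definition 1.** Given $w:A\to\mathbb N$, a repair $H$ is *$w$-preferred* if it minimizes $w(H)=\sum_s w(s)M_H(s)$ among repairs.

Given a well-founded strict partial order $<$ on $A$, write $H\prec H'$ if $M_H\neq M_{H'}$ and every symbol $s$ with $M_H(s)>M_{H'}(s)$ lies below a symbol $t$ with $M_H(t)<M_{H'}(t)$. A repair is *$<$-preferred* if it is $\prec$-minimal among repairs.

The relation $\prec$ is transitive and well-founded [8]. If $<$ is total, $H\prec H'$ means that $H$ has fewer occurrences of the largest symbol on which $M_H$ and $M_{H'}$ differ. Since $H\subsetneq H'$ implies $H\prec H'$, the $<$-preferred repairs are exactly the $\prec$-minimal consistent supersets.

For a node expression $\varphi$, put $\varphi(H)=1$ if some node of $H$ satisfies $\varphi$, and $\varphi(H)=0$ otherwise.

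**Definition 2.** $\mathrm{Poss}_<$ is the set of triples $(G,R,\varphi)$ such that $\varphi(H)=1$ for some $<$-preferred repair $H$ of $G$ with respect to $R$. We write $\mathrm{Poss}_<(R,\varphi)$ for the problem with $R$ and $\varphi$ fixed. The problems $\mathrm{Poss}_w$ and $\mathrm{Poss}_w(R,\varphi)$ are defined likewise.

Consistent query answering is the complementary task: $\psi$ holds everywhere in every preferred repair iff $(G,R,\neg\psi)\notin\mathrm{Poss}_<$.

**The Ershov hierarchy.** Ordinals handled by algorithms are below $\varepsilon_0$ and are written in Cantor normal form. An *approximation* of a set $X$ consists of a computable guess $g(x,t)\in\{0,1\}$ and a computable ordinal counter $o(x,t)$ such that:

- $g(x,0)=0$, and $\lim_t g(x,t)=1$ iff $x\in X$;
- $o(x,t+1)\le o(x,t)$, with strict inequality whenever $g(x,t+1)\neq g(x,t)$.

We have $X\in\Sigma^{-1}_\lambda$ if $X$ has an approximation with $o(x,0)=\lambda$ for all $x$. For a limit ordinal $\lambda$, we have $X\in\Delta^{-1}_\lambda$ if it has one with $o(x,0)<\lambda$ for all $x$. Thus $\Sigma^{-1}_1$ is the class of c.e. sets.

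We use the following facts [9] (see [6] for this form of the definition). Each of these classes is closed under many-one reductions and has a many-one complete set. If $\lambda<\mu$, then $\Sigma^{-1}_\lambda\subsetneq\Sigma^{-1}_\mu$, and for limit $\mu$ the class $\Delta^{-1}_\mu$ lies strictly between the two. All these classes are contained in $\Delta^0_2$, the class of sets decidable with an oracle for the halting problem.

**Definition 3.** A preference criterion *captures* a class $\mathcal C$ if its problem $\mathrm{Poss}$ belongs to $\mathcal C$, and every set in $\mathcal C$ many-one reduces to $\mathrm{Poss}(R,\varphi)$ for some star-free $R$ and $\varphi$.

For the Ershov classes, this makes the problem complete both with $R,\varphi$ in the input and for one fixed choice of them.

## 3 Preferred superset repairs

Call a symbol *early* if it has finitely many predecessors, and *late* otherwise. A well-order on $A$ is *listable* if it is computable and its early symbols can be computably listed in increasing order. For instance, all total orders on a finite alphabet are listable.

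**Theorem 1.** *Let $<$ be a listable well-order on $A$. Let $a$ be the least edge label, $c$ the least data value, and $m=\max(a,c)$. Let $\beta$ be the order type of $\{s\in A: s>m\}$. Put $\kappa=\omega\cdot2$ if $m$ is early, and $\kappa=\omega$ if $m$ is late. Then $<$ captures*

$$\Sigma^{-1}_{\omega^\beta}\ \text{ if }\beta<\kappa,\qquad\qquad \Delta^{-1}_{\omega^\kappa}\ \text{ if }\beta\ge\kappa .$$

**Example 1.** Let $\Sigma_e=\{a,b\}$ and $\Sigma_n=\mathbb N$. The following orders give strictly increasing many-one degrees.

| Order | Class captured |
|---|---|
| $0<1<2<\dots<a<b$ | $\Sigma^{-1}_{\omega}$ |
| $0<2<4<\dots<a<b<1<3<\cdots$ | $\Delta^{-1}_{\omega^\omega}$ |
| $a<b<0<1<2<\cdots$ | $\Sigma^{-1}_{\omega^\omega}$ |
| $a<0<1<2<\dots<b$ | $\Sigma^{-1}_{\omega^{\omega+1}}$ |
| $a<b<0<2<4<\dots<1<3<\cdots$ | $\Delta^{-1}_{\omega^{\omega\cdot2}}$ |

We prove the theorem in Section 3.3, after three lemmas.

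### 3.1 Fresh values and isolated nodes

Given an instance $(G,R,\varphi)$, the *named* symbols are the edge labels and the values occurring in $G$, $R$ or $\varphi$. If $\Sigma_n$ is finite, we declare all symbols named. Let $N$ be the finite set of named symbols. The remaining values are *fresh*.

**Lemma 1.** *An injective renaming of fresh values turns a repair $H$ into a repair and preserves $\varphi(H)$. If $H$ is $<$-preferred and $f<f'$ are fresh, then $M_H(f)\ge M_H(f')$.*

*Proof.* Expressions only test values for equality with each other and with constants, which gives the first claim. If $M_H(f)<M_H(f')$, exchanging $f$ and $f'$ gives a $\prec$-smaller repair. ∎

**Lemma 2.** *If $R$ has $q$ constants, a repair $H$ of $G$ with $e$ edges has at most $4(|V_G|+2e)+3q+27$ nodes.*

*Proof.* View $H$ as a relational structure with the edge relations, the relation "same value", and a unary predicate for each constant of $R$. By induction on expressions, each constraint is a sentence of three-variable infinitary logic over this signature, with stars becoming infinite disjunctions. Consistency is therefore invariant under equivalence in the three-pebble game [16].

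Let $K$ be the set of nodes that lie in $G$ or are incident to an edge, so $|K|\le|V_G|+2e$. Suppose that there are disjoint non-empty sets $B_1,\dots,B_4$ of nodes outside $K$, any two of which are exchanged by an automorphism fixing all other nodes.

Then Duplicator wins the game on $H$ and $H-B_4$. She maintains an automorphism $\tau$ of $H$ that sends the pebbled nodes of $H$ to their partners in $H-B_4$, and answers by $\tau$ or $\tau^{-1}$. If an answer would fall in $B_4$, she first composes $\tau$ with the exchange of $B_4$ and a set $B_i$, $i\le3$, containing neither of the other two pebbles of $H-B_4$. Hence $H-B_4$ is a consistent superset of $G$, contradicting the minimality of $H$.

It follows that no value occurs at four nodes outside $K$. Also, among the values that are not constants and do not occur in $K$, at most three have each of the multiplicities $1,2,3$. So $H$ uses at most $|K|+q+9$ values, and has at most $|K|+3(|K|+q+9)$ nodes. ∎

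### 3.2 Prescribing the consistent supersets

Fix any label $a$ and any value $c$, and let $b_1,\dots,b_r$ be the other labels. Let $\bar d=(d_1,\dots,d_k)$ be distinct values other than $c$. The *profile* of a data-graph $H$ containing these values is the triple $(u,v,\pi)$, where

- $u_j=M_H(b_j)$ and $v_i=M_H(d_i)-1$;
- $\pi$ is the partition $\pi_1\ge\dots\ge\pi_n>0$ formed by the multiplicities of the values of $H$ outside $\{c,d_1,\dots,d_k\}$.

The next lemma imposes an arbitrary c.e. condition on profiles, at the price of losing control of the multiplicities of $a$ and $c$.

**Lemma 3.** *Let $W$ be a c.e. set of triples $(x,p,i)$, where $x\in\mathbb N$, $p$ is a profile (with any $k$), and $i\in\{0,1\}$. There are star-free $R$ and $\varphi$, whose only constant is $c$, and a computable family of data-graphs $G_{x,\bar d}$, whose values are exactly $c,d_1,\dots,d_k$, with these properties.*

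*(a) If $H\supseteq G_{x,\bar d}$ is consistent and has profile $p$, then $(x,p,\varphi(H))\in W$.*

*(b) Let $(x,(u,v,\pi),i)\in W$, where $v$ has length $k$ and $\pi$ has length $n$. Let $f_1,\dots,f_n$ be distinct values outside $\{c,d_1,\dots,d_k\}$. Then some consistent $H\supseteq G_{x,\bar d}$ has profile $(u,v,\pi)$, satisfies $M_H(f_j)=\pi_j$ for all $j$, and has $\varphi(H)=i$.*

*Proof.* **Auxiliary relations.** Call a node a *position* if it has an $a$-loop. For $j\geq1$ let

$$\rho_j=(a\cap\epsilon)\circ(a^-\cap\overline\epsilon)\circ(a\cap\overline\epsilon)^{j+1}\circ(a\cap\epsilon),$$

where the exponent abbreviates repeated composition. In any data-graph $\rho_j$ is a relation on positions, and its pairs persist in supersets.

Conversely, any finitely many binary relations $Q_1,Q_2,\dots$ on a finite set can be represented in this way. Put an $a$-loop on each element. For each $(y,z)\in Q_j$, add a new node with an $a$-edge to $y$ and with a directed $a$-path to $z$ through $j$ further new nodes. Give all new nodes the value $c$. Positions have no outgoing $a$-edges except their loops, so $\rho_j$ defines exactly $Q_j$.

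We may thus use auxiliary binary relations on positions, and unary ones as subsets of the diagonal. We take $\mathrm{Ord}$, $\mathrm{Succ}$, $\mathrm{Shift}$, $\mathrm{First}$, $\mathrm{Row}$, and a predicate for each letter introduced below.

**Computations.** Encode $(x,(u,v,\pi),i)$ by the word

$$\mathsf 1^x\,\mathsf S\,\mathsf 1^k\,\mathsf S\;\mathsf B_i\;\mathsf E_1^{u_1}\cdots\mathsf E_r^{u_r}\;\mathsf D\mathsf C^{v_1}\cdots\mathsf D\mathsf C^{v_k}\;\mathsf F\mathsf C^{\pi_1-1}\cdots\mathsf F\mathsf C^{\pi_n-1}.$$

The maximal factors of the form $\mathsf D\mathsf C\cdots\mathsf C$ or $\mathsf F\mathsf C\cdots\mathsf C$ are its *blocks*. Take a deterministic Turing machine with a one-way infinite tape that accepts exactly the codes of members of $W$.

Write a run as $\#C_0\#C_1\#\cdots$, where the configurations are padded with blanks to a common length and the state is attached to the scanned letter. The first configuration consists of a start letter $\rhd$, carrying the initial state, followed by the input and blanks. Each letter of a later configuration is a fixed function $\theta$ of the three letters around the same place in the preceding one. We let $\theta$ copy $\#$, and let the head disappear if it moves onto $\#$.

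We impose the following conditions.

1. $\mathrm{Ord}$ is a strict linear order on the positions, $\mathrm{Succ}$ is its successor relation, and $\mathrm{First}$ marks exactly its least element. Every position has exactly one letter.
2. The resulting word begins with $\#\rhd$, then input letters, then blanks, then a second $\#$. The predicate $\mathrm{Row}$ marks exactly the positions before the second $\#$.
3. $\mathrm{Shift}$ relates the first $\#$ to the second, and $\mathrm{Succ}^-\circ\mathrm{Shift}\circ\mathrm{Succ}\subseteq\mathrm{Shift}$. If $\mathrm{Shift}(y,z)$ and $y$ has both neighbours, the letter of $z$ is $\theta$ of the three letters around $y$.
4. Some letter carries the accepting state.
5. For each $j$, the $b_j$-edges of the graph are exactly the loops at the $\mathrm{Row}$-positions with letter $\mathsf E_j$.

These are first-order conditions with three variables; in (2), the format of the first row is a condition on adjacent letters. Every three-variable first-order formula over the edge labels, with at most two free variables, is equivalent to a star-free path expression [11, 14]. So we can put (1)–(5) in $R$.

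By (3), $\mathrm{Shift}$ contains the translation by one row. Hence (1)–(4) imply that the machine accepts the input in the first row. Conversely, an accepting run with enough padding satisfies (1)–(4) when $\mathrm{Shift}$ is exactly that translation.

**Data values.** Let $\mathit{head}$ define the $\mathrm{Row}$-positions with letter $\mathsf D$ or $\mathsf F$, and let $\mathit{copy}$ define those with letter $\mathsf C$. Add to $R$ the node expressions

$$c^{\neq}\Leftrightarrow(\mathit{head}\vee\mathit{copy}),\qquad \mathit{copy}\Rightarrow\langle\epsilon=\mathrm{Succ}^-\rangle,\qquad \mathit{head}\Rightarrow\neg\langle\epsilon=\overline\epsilon\circ[\mathit{head}]\rangle .$$

They say that the nodes with a value other than $c$ are those in the blocks of the first row, that each block has a single value, and that different blocks have different values. Let $\varphi$ define the $\mathrm{Row}$-positions with letter $\mathsf B_1$.

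**The input graph.** The graph $G_{x,\bar d}$ represents the following facts. There are positions of value $c$ that spell $\#\rhd\mathsf 1^x\mathsf S\mathsf 1^k\mathsf S$ along $\mathrm{Succ}$, starting at a position in $\mathrm{First}$. There are $k$ further positions in $\mathrm{Row}$, increasing in $\mathrm{Ord}$, with letter $\mathsf D$ and values $d_1,\dots,d_k$.

For (a), these facts persist in $H$. Its first row therefore holds the code of a member of $W$ with the given $x$ and $k$. This code has exactly $k$ letters $\mathsf D$, so they sit at the $k$ positions supplied by $G_{x,\bar d}$, in the same order. By (5) and the data constraints, the encoded profile is that of $H$. The encoded bit is $\varphi(H)$.

For (b), take an accepting run on the code of the triple, and identify the positions of $G_{x,\bar d}$ with the corresponding positions of the run. Give the blocks of the first row the values $d_1,\dots,d_k,f_1,\dots,f_n$, and all other positions the value $c$. Represent the auxiliary relations, reusing the paths already in $G_{x,\bar d}$, and add the loops required by (5). ∎

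### 3.3 Listable well-orders

*Proof of Theorem 1.* Lateness is decidable, by comparison with the least late symbol if there is one.

**Membership.** Call a repair *normal* if its fresh values form an initial segment of all fresh values. Preferred repairs are normal by Lemma 1. By listability, normality is decidable. Moreover, given a bound on the number of nodes, we can compute the finitely many normal repairs within that bound, up to the names of the new nodes.

Let $B$ be the set of symbols above $m$ that are early or named. A normal repair uses no other symbol above $m$. The order type $\beta'$ of $B$ is at most $\beta$. Only finitely many members of $B$ are late, so $\beta'<\kappa$. From the instance we can compute $\beta'$ and the ordinal position $\mathrm{pos}(s)$ of each $s$ in $B$. For a normal repair put

$$\mathrm{rk}(H)=\sum_{s\in B}\omega^{\mathrm{pos}(s)}\cdot M_H(s)<\omega^{\beta'},$$

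with the terms in decreasing order. If $\mathrm{rk}(H')<\mathrm{rk}(H)$, then $H'\prec H$.

Given one normal repair $H$, we can compute all $\prec$-minimal normal repairs of the same rank. Indeed, such a repair $H'$ agrees with $H$ on the multiplicities above $m$, and $M_{H'}(m)\le M_H(m)$. If $m=c$, then $H'$ has at most as many nodes as $H$. If $m=a$, it has at most as many edges as $H$, and Lemma 2 bounds its number of nodes. In both cases a finite search suffices.

Start with guess $0$, and with counter $\omega^\beta$ if $\beta<\kappa$, or $\omega^{\beta'}<\omega^\kappa$ otherwise. Enumerate the normal repairs. Whenever one has rank below the counter, lower the counter to that rank, compute the $\prec$-minimal normal repairs of that rank, and guess $1$ iff one of them satisfies $\varphi$. If a repair exists, the last such update computes exactly the preferred repairs. Otherwise the guess correctly remains $0$.

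**Hardness.** Let $\lambda=\omega^{\min(\beta,\kappa)}$, and let $(g,o)$ witness that $X$ belongs to the stated class. For each $x$ we compute symbols $s_1<\dots<s_h$ above $m$, and let $\bar d$ consist of those that are data values. We then encode each ordinal $\gamma<\lambda$ that may occur as $o(x,t)$ by a profile $p_x(\gamma)$. Entries of $u$ and $v$ not specified below are $0$.

*Case 1: $\beta$ is finite or $m$ is late.* If $\beta$ is finite, take all symbols above $m$. Otherwise $o(x,0)<\omega^\omega$; choose $h$ with $o(x,0)<\omega^h$, and search for $h$ symbols above $m$. For

$$\gamma=\omega^{h-1}n_h+\dots+\omega n_2+n_1,$$

the profile $p_x(\gamma)$ has entry $n_j$ for $s_j$ and an empty partition.

*Case 2: $\beta$ is infinite and $m$ is early.* If $\beta=\omega+h$ with $h$ finite, take all $h$ late symbols. Otherwise $o(x,0)<\omega^{\omega\cdot2}$; choose $h$ with $o(x,0)<\omega^{\omega+h}$, and search for $h$ late symbols. Let $f_1<f_2<\cdots$ be the early values other than $c$, and let $l$ be the number of them below $m$. Write

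$$\gamma=\omega^{\omega+(h-1)}n_h+\dots+\omega^\omega n_1+\omega^{n-1}e_n+\dots+\omega e_2+e_1,$$

where $n=0$ or $e_n>0$. The profile $p_x(\gamma)$ has entry $n_j$ for $s_j$. Its partition is empty if $n=0$, and otherwise is given by

$$\pi_{l+j}=e_j+\dots+e_n\quad(1\le j\le n),\qquad \pi_1=\dots=\pi_l=\pi_{l+1}.$$

The constraints cannot tell fresh values apart, and Lemma 1 forces their multiplicities to be non-increasing. The suffix sums respect this and still preserve the order of the ordinals. If $j$ is the largest index at which two sequences of coefficients differ, their suffix sums agree above $j$ and differ at $j$ in the same direction.

In both cases $p_x$ is injective. Apply Lemma 3 to

$$W=\{(x,\;p_x(o(x,t)),\;g(x,t)) : x,t\in\mathbb N,\ o(x,t)<\lambda\}.$$

We show that $x\in X$ iff $G_{x,\bar d}\in\mathrm{Poss}_<(R,\varphi)$. If $o(x,t)=\lambda$ for all $t$, then $x\notin X$ and there is no repair.

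Otherwise let $\gamma$ be the final value of $o(x,t)$. Lemma 3(b) gives a consistent superset $H$ with profile $p_x(\gamma)$, using $f_1,f_2,\dots$ in this order in Case 2. In particular, preferred repairs exist. Let $H'$ be any of them. By Lemma 3(a), there is a stage $t$ such that $\varphi(H')=g(x,t)$ and $H'$ has profile $p_x(\gamma')$, where $\gamma'=o(x,t)$. In Case 2, Lemma 1 shows that $M_{H'}(f_j)$ is the $j$-th part of the partition of $H'$.

Suppose that $\gamma<\gamma'$. The largest exponent at which these ordinals differ corresponds to a symbol $s_j$ or $f_{l+j}$. This symbol is above $m$, and hence above the uncontrolled symbols $a$ and $c$. It is the largest symbol on which $M_H$ and $M_{H'}$ differ, and it occurs less often in $H$. So $H\prec H'$, a contradiction.

Thus $\gamma'=\gamma$, and the guess never changes after stage $t$. Therefore $\varphi(H')=1$ iff $x\in X$. ∎

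### 3.4 Weights

**Theorem 2.** *For every computable $w$, we have $\mathrm{Poss}_w\in\Sigma^{-1}_\omega$, uniformly in a program for $w$. If some edge label and some data value have weight $0$, and some symbol has positive weight, then $w$ captures $\Sigma^{-1}_\omega$.*

*Proof.* Start with guess $0$ and counter $\omega$, and enumerate the repairs. Once one has appeared, let $n$ be the least weight seen so far. If a repair of weight $n$ satisfying $\varphi$ has appeared, guess $1$ with counter $2n$. Otherwise guess $0$ with counter $2n+1$.

For hardness, choose $a$ and $c$ of weight $0$ and a symbol $s_1$ of positive weight. Use the construction of Case 1 above with $h=1$ and $\lambda=\omega$. A consistent superset with profile $p_x(n)$ has weight $n\,w(s_1)$ plus a constant. Every consistent superset contains a repair of no greater weight, so the preferred repairs encode the final counter and carry the final guess. ∎

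**Corollary 1.** *Let $<$ and $\beta$ be as in Theorem 1. If $\beta\ge2$, there are fixed $R,\varphi$ for which no algorithm converts each $G$ into an instance $(G',R',\varphi')$ and a program for a weight function $w$ such that*

$$G\in\mathrm{Poss}_<(R,\varphi)\iff(G',R',\varphi')\in\mathrm{Poss}_w .$$

*This holds for every target alphabet. If $\beta\le1$, such an algorithm exists for all $R,\varphi$, over a suitable target alphabet.*

*Proof.* If $\beta\ge2$, Theorem 1 gives $R,\varphi$ for which the problem is $\Sigma^{-1}_{\omega^2}$-hard. A conversion would place it in $\Sigma^{-1}_\omega$ by Theorem 2, contradicting the strictness of the hierarchy. If $\beta\le1$, the problem is in $\Sigma^{-1}_\omega$, and the hardness part of Theorem 2 applies. ∎

For example, one value and three labels, ordered by $c<a<b_1<b_2$, admit no such conversion.

### 3.5 A bound for all computable well-orders

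We now drop listability, and also allow partial orders. The *pattern* of a repair $H$ is the pair formed by the vector $(M_H(s))_{s\in N}$ and the partition of the multiplicities of its fresh values. We pad partitions with zeros and order patterns componentwise, writing $p\sqsubseteq q$. A sequence of patterns is *bad* if no member is $\sqsubseteq$ a later one.

**Lemma 4.** *To each finite bad sequence $S$ one can computably assign an ordinal $\mathrm{ord}(S)\le\omega^{\omega+|N|}$ that decreases whenever $S$ is extended to a longer bad sequence.*

*Proof.* Write $\pi(p)$ for the partition of $p$, viewed as a Young diagram. A *cell* consists of a decidable set $C$ of patterns, a finite list $\Phi$ of computable functions from patterns to $\mathbb N$, and possibly a flag. We require that $p\sqsubseteq q$ whenever $p,q\in C$ satisfy both of the following:

- $\phi(p)\le\phi(q)$ for all $\phi\in\Phi$;
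- $\pi(p)\subseteq\pi(q)$, if the cell is flagged.

The *size* of the cell is $\omega^{\omega+|\Phi|}$ if it is flagged, and $\omega^{|\Phi|}$ otherwise.

We maintain a finite list of cells covering all patterns that are not $\sqsupseteq$ any member of $S$, and let $\mathrm{ord}(S)$ be the natural sum of their sizes. Initially there is one flagged cell containing all patterns, whose functions are the $|N|$ coordinates.

When $p$ is appended to $S$, choose a cell $C$ containing it and replace that cell by the following ones.

- For each $\phi\in\Phi$ and $j<\phi(p)$, take $\{q\in C:\phi(q)=j\}$. Remove $\phi$ from the list, and keep the flag if there is one.
- If $C$ is flagged, choose $n\ge1$ such that $\pi(p)$ fits in the $n\times n$ square, and take $\{q\in C:\pi(q)_n<n\}$. Remove the flag, and add to $\Phi$ the lengths of the first $n$ rows and the first $n$ columns.

The last set is a cell because every box of its diagrams lies in one of those rows or columns. The new cells cover every $q\in C$ with $p\not\sqsubseteq q$. Their sizes are powers of $\omega$ smaller than the size of $C$, so the natural sum decreases. ∎

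Enumerate the repairs of $G$, and append the pattern of each to a sequence $S$ whenever the sequence remains bad. By Lemma 4, $S$ reaches a final value $S_\infty$. Let $\mathrm{Rep}(S)$ be the set of repairs with a pattern in $S$. A pattern determines the number of nodes. So from $S$ we can compute finitely many *templates* that yield all of $\mathrm{Rep}(S)$ by renaming new nodes and fresh values.

**Lemma 5.** *For every well-founded order $<$, the preferred repairs are the $\prec$-minimal members of $\mathrm{Rep}(S_\infty)$.*

*Proof.* A repair $H\notin\mathrm{Rep}(S_\infty)$ has a pattern strictly above that of some $H'\in\mathrm{Rep}(S_\infty)$. For every $j$, rename the $j$-th most frequent fresh value of $H'$ to the $j$-th most frequent one of $H$. Then $M_{H'}\le M_H$ pointwise and $M_{H'}\ne M_H$, so $H'\prec H$. The lemma follows by transitivity. ∎

**Theorem 3.** *We have $\mathrm{Poss}_<\in\Delta^{-1}_{\omega^{\omega\cdot2}}$ in each of the following cases:*

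*(a) $<$ is a well-founded partial order whose first-order theory with parameters is decidable;*

*(b) $<$ is a computable well-order.*

*Proof.* (a) At each stage, guess $1$ iff some $\prec$-minimal member of $\mathrm{Rep}(S)$ satisfies $\varphi$. By quantifying over the fresh values of the templates, this becomes a first-order statement about $(A,<)$ with parameters in $N$, so it is decidable. Use the counter $\mathrm{ord}(S)$. The final guess is correct by Lemma 5.

(b) By (a), we may assume that $\Sigma_n$ is infinite. Let $n$ be the greatest length of a partition in the current $S$, with $n=0$ if $S$ is empty. At stage $t$, let $F_t$ consist of the $n$ least among the first $n+t$ fresh values in a fixed enumeration. Consider the members of $\mathrm{Rep}(S)$ whose fresh values lie in $F_t$, and guess $1$ iff a $\prec$-minimal one satisfies $\varphi$. Eventually $S=S_\infty$ and $F_t$ consists of the $n$ least fresh values. The guess is then correct by Lemmas 1 and 5.

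While $S$ is unchanged, the guess depends only on the numbers $n_s=|\{f\in F_t:f<s\}|$ for $s\in N$. These numbers do not decrease and are at most $n$. So we can use the counter

$$\omega\cdot\mathrm{ord}(S)+\sum_{s\in N}(n-n_s).$$

Its initial value is $\omega\cdot\omega^{\omega+|N|}=\omega^{\omega+|N|}<\omega^{\omega\cdot2}$. ∎

The last order of Example 1 attains this bound.

### 3.6 Computable partial orders

**Theorem 4.** *If $<$ is a computable well-founded partial order, then $\mathrm{Poss}_<\in\Delta^0_2$.*

*Proof.* We use a halting oracle, which decides whether a given repair is preferred. With it we compute $S_\infty$ and the greatest length $n$ of a partition in $S_\infty$. By Lemma 5, it suffices to compute a finite set of fresh values into which every preferred repair can be renamed while remaining preferred.

**The finite set.** Call a named symbol *rich* if at least $2n$ fresh values lie below it, and *poor* otherwise. Let $Z$ be the set of fresh values below some poor symbol. This set is finite and computable from the oracle. Put $\ell=2n+|Z|$.

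For finite $D\subseteq A$, let $Q(D)$ be the set of fresh values all of whose predecessors lie in $D$. With the oracle we can find a finite $Q'(D)\subseteq Q(D)$ that equals $Q(D)$ or has at least $\ell$ elements. To do so, compute the largest downward closed subset $D^\circ$ of $D$. The members of $Q(D)$ are the fresh values that lie in $D^\circ$ or are minimal in $A\setminus D^\circ$. List the minimal elements of $A\setminus D^\circ$ one at a time. By well-foundedness, the list is complete iff every element of $A\setminus D^\circ$ is greater than or equal to a listed one, which the oracle decides. Stop when the list is complete or contains $\ell$ fresh values.

Let $F_0=Z$, and let $F_{i+1}$ be the union of $F_i$ and all $Q'(D)$ with $D\subseteq N\cup F_i$. We show that $F_n$ is the required set.

**The renaming.** Let $H$ be preferred, with fresh values $U=\{x_1,\dots,x_r\}$, where $r\le n$. Number them so that $x_j<x_i$ implies $j<i$. By Lemma 1, $U$ contains all fresh predecessors of its members.

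Define $y_i$ by induction. Let $D_i$ consist of the named predecessors of $x_i$ and the values $y_j$ with $x_j<x_i$.

- If $x_i\in Z$ or $|Q(D_i)|<\ell$, put $y_i=x_i$.
- Otherwise choose $y_i\in Q'(D_i)$ outside $U\cup Z\cup\{y_1,\dots,y_{i-1}\}$, a set of fewer than $\ell$ elements.

If the first case applies to $x_i$, it applies to every $x_j<x_i$, because $Z$ is closed under fresh predecessors and $D_j\subseteq D_i$. Then $D_i$ is exactly the set of predecessors of $x_i$. Thus in both cases $y_i\in Q(D_i)\cap F_i$. The $y_i$ are distinct, and:

1. every predecessor of $y_i$ is a named predecessor of $x_i$, or is some $y_j$ with $x_j<x_i$;
2. if $x_i$ or $y_i$ belongs to $Z$, then $x_i=y_i$.

Let $Y=\{y_1,\dots,y_r\}$, and obtain $K$ from $H$ by renaming each $x_i$ to $y_i$.

**The repair $K$ is preferred.** Suppose not. By Lemma 5, some repair $K'\prec K$ has at most $n$ fresh values. Let $J$ be the set of symbols that occur less often in $K'$ than in $K$. It is a non-empty subset of $N\cup Y$. Say that a symbol is *in excess* if it occurs more often in $K'$ than in $K$; each such symbol lies below a member of $J$. Call a fresh value *movable* if it is in excess and lies below a rich member of $J$.

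Define an injective map $\sigma$ on $N\cup Y$ and the fresh values of $K'$, as follows.

- It fixes $N$, and sends each non-movable $y_i$ to $x_i$.
- It fixes each non-movable fresh value of $K'$ outside $Y$. Such a value is in excess, and by (1) it is below no member of $Y$. So it lies below a poor symbol and belongs to $Z$. By (2), it is outside $U$.
- It sends each movable value to a fresh value below the same rich member of $J$, avoiding $U$ and the images of the other fresh values of $K'$. At most $2n-1$ values have to be avoided, so this is possible.

Let $H'=\sigma(K')$, a repair. For $t\in J$, the symbol $\sigma(t)$ occurs less often in $H'$ than in $H$. Every symbol occurring more often in $H'$ than in $H$ has the form $\sigma(z)$ with $z$ in excess. We check that $\sigma(z)$ lies below a member of $\sigma(J)$.

For movable $z$ this holds by construction. Otherwise choose $t\in J$ with $z<t$. If $t\in Y$, then $\sigma(z)<\sigma(t)$ by (1). If $t$ is named, then $z$ is named or belongs to $Z$, so by (2) the map $\sigma$ fixes both. Hence $H'\prec H$, contradicting that $H$ is preferred. ∎

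The framework of [2] admits every well-founded order decidable in polynomial time. For that class of orders, Theorem 4 cannot be improved.

**Theorem 5.** *For every $X\in\Delta^0_2$ there are an alphabet with one edge label, a polynomial-time well-founded partial order $<$ on it, and star-free $R,\varphi$ such that $X$ many-one reduces to $\mathrm{Poss}_<(R,\varphi)$.*

*Proof.* By the limit lemma, $X$ is the limit of a computable guess $g(x,t)\in\{0,1\}$. By slowing it down, we may assume that $g$ is computable in time polynomial in $x+t$. Call $t$ a *turn* of $x$ if $t=0$ or $g(x,t)\ne g(x,t-1)$. Put

$$P_x=\{(x,t,i): t\text{ is a turn of }x,\ 0\le i\le g(x,t)\},$$

a finite non-empty set. Take one label $a$. The values are $c$, the symbols $d_x$ and $e_x$ for $x\in\mathbb N$, and the members of all the $P_x$, with numbers written in unary. The order is generated by

$$a<c<d_0<d_1<\cdots,\qquad d_x<e_x<(x,t,i),\qquad (x,t,i)<(x,t',i')\ \text{ if }t>t'.$$

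It is decidable in polynomial time, and every symbol has finitely many predecessors. The set $P_x$ has two minimal elements if $x\in X$, and a least element otherwise.

For the input $x$, take $\bar d=(d_0,\dots,d_{x+1},e_0,\dots,e_x)$. Call $e_0,\dots,e_{x-1}$ and $d_{x+1}$ the *blockers*. Every fresh value outside $P_x$ is above a blocker, and no member of $P_x$ is. Apply Lemma 3 to the set $W$ that allows these options for $x$:

1. $v=0$ and $\pi=(2,2)$, with bit $1$;
2. $v=0$ and $\pi=(3,1)$, with bit $0$;
3. $v$ the unit vector of a blocker and $\pi$ empty, with bit $0$.

We show that $x\in X$ iff some preferred repair of $G_{x,\bar d}$ follows option 1.

$\Longrightarrow$) Let $f,f'$ be the minimal elements of $P_x$. Choose $H$ to be $\prec$-minimal among the consistent supersets that follow option 1 with these values. Suppose that a consistent superset $H'$ satisfies $H'\prec H$. Only $a,c,f,f'$ can occur less often in $H'$, and no fresh value or blocker lies below any of these. So no fresh value or blocker occurs more often in $H'$. This forces $H'$ to follow option 1 with the values $f,f'$, contradicting the choice of $H$.

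$\Longleftarrow$) Let a preferred repair follow option 1 with values $f,f'$. If either were above a blocker, option 3 for that blocker would give a $\prec$-smaller consistent superset. So both lie in $P_x$. Suppose that $x\notin X$. By Lemma 1, one of them is the least element of $P_x$, say $f<f'$. Take option 2 with three occurrences of $f$ and one of $f'$. This lowers the multiplicity of $f'$ and can raise only those of $a$, $c$ and $f$. It is therefore $\prec$-smaller, a contradiction. ∎

**Remark 1.** By Lemma 3, the existence of a repair is hard for the c.e. sets. With Theorems 2 and 4, this shows that $\mathrm{Poss}_w$ and $\mathrm{Poss}_<$ are Turing equivalent to the halting problem for all computable $w$ and all computable well-founded $<$. Our separations concern many-one reductions, that is, translations of one instance into another.

## 4 Conclusions

Under unrestricted Reg-GXPath constraints, the order behind a multiset preference affects the difficulty of querying finite superset repairs. For listable well-orders, the exact level depends on the order type above $m$ and on whether $m$ has finitely many predecessors. Weights match at most one symbol above $m$. The growth stops at $\omega^{\omega\cdot2}$ because an instance names only finitely many symbols, while the fresh values are interchangeable and together contribute only a factor $\omega^\omega$.

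Our lower bounds use the complement of path expressions. We do not know which levels remain when negation is restricted to node expressions, or when the constraints are inclusions between regular path queries as in [5]. We also leave open the exact level of each individual partial order, even over a finite alphabet, where Theorem 3 gives only an upper bound.
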